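# One Score for Every Frontier: Characterizing How Many Models Fair Post-Processing Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilms and Heitz showed that the utility–fairness Pareto frontier of a binary decision problem consists of group-specific threshold rules applied to one score, the true success probability. In practice this probability is unknown, models come from a restricted class, and the protected attribute may be unavailable at decision time. We ask how many models must then be combined into one score so that post-processing it matches the whole class, up to an error $\varepsilon$, for all fairness scores at once.

For two groups, fixed utility matrices and arbitrary principles of justice, the worst-case answer is $\varepsilon^{-3/5+o(1)}$. For $k\ge2$ groups the exponent lies between $\frac{k+1}{k+3}$ and $\frac{2k-1}{2k+1}$, so it is always below $1$. The known constructions use order $\varepsilon^{-2}$ models (omnipredictors) or $\varepsilon^{-k/2}$ models (one per trade-off). For fixed $k$, our score has polynomial size and can be learned from polynomially many samples.

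The same method gives omnipredictors with $\tilde O(1/\varepsilon)$ models for finite families of decision problems with few outcomes. The exponent $3/5$ comes from a connection to the minimal distance problem for points and lines in the plane.

## 1 Introduction

A decision maker (DM) who trains a system today often does not know which notion of fairness will be required of it later. It is therefore attractive to train one score and leave the moral choice to a simple post-processing step.

Wilms and Heitz [20] justify this design in an ideal setting. Suppose that $p(x)=P[Y=1\mid x]$ is known and that groups may be treated separately. They argue that lower- and upper-bound thresholds on $p$ then give the Pareto frontier, whichever principle of justice is chosen. In their experiment, one thresholded score also dominates a whole family of in-processed models.

Outside the ideal setting, thresholding the most accurate model of a class can be much worse than training within that class under a fairness constraint [21]. The remedy is to combine several models into one score. The theory of omnipredictors shows that a suitable combination exists [7, 9, 10, 14]. But the score is a useful replacement for in-processing only if it is much smaller than the family of models that it replaces. Our research question is therefore: *How many models does one score need in order to carry every Pareto frontier of a model class?*

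#### Contributions

Let $m$ be the number of population averages on which utility and fairness depend. With $k$ groups and fixed utility matrices, $m=k+1$.

- We show that $O(m^3\varepsilon^{-1}\log^2(m/\varepsilon))$ models suffice for every population and every model class. For fixed $m\ge3$, the bound improves to $\varepsilon^{-(2m-3)/(2m-1)-o(1)}$. The score needs no access to the protected attribute.
- We construct populations that require $\varepsilon^{-m/(m+2)+o(1)}$ models. For two groups this matches the upper bound, at exponent $3/5$. Once $m$ is logarithmic in $1/\varepsilon$, order $1/\varepsilon$ models are required.
- We show that blindness has a polynomial cost in model size. If the protected attribute may be used, the exponent falls to $1/2$, and post-processing uses the two threshold types of [20].
- We extend the $\tilde O(1/\varepsilon)$ bound to finite families of decision problems with arbitrary finite action sets.

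For fixed $m\ge4$, our two exponents do not match.

## 2 Related research

### 2.1 Threshold rules and post-processing

Threshold characterizations of optimal fair rules go back to [5, 11], and [20] extends them to general utilities and principles of justice. Optimal group-blind rules also involve the conditional probabilities of group membership [13, 17]. These characterizations refer to true conditional probabilities. We compare with an arbitrary model class, which need not contain them.

### 2.2 Fairness as multi-objective optimization

In-processing methods train one model for each trade-off [1, 15]. The stored models form an approximate Pareto set in the sense of [18]. By polytope approximation [2], $O_m(\varepsilon^{-(m-1)/2})$ models suffice. This approach randomizes between models and ignores the information in their joint predictions.

### 2.3 Omnipredictors

The closest earlier work is on omnipredictors, single predictors that can be post-processed for many objectives [9, 10]. Fairness constraints are treated in [7, 14]. The general constructions enforce multicalibration [12] or calibrated multiaccuracy, and are analyzed with a quadratic potential. The latter route uses $O(\varepsilon^{-2})$ models. For a binary outcome without groups, one model per threshold on a grid is enough [6]. We know of no general bound below the smaller of $\varepsilon^{-2}$ and $\varepsilon^{-(m-1)/2}$.

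We borrow several tools. Splitting and merging cells is standard [9, 12, 16]. Sampling violated constraints in rounds follows Clarkson [3]. The exponents for $m\ge 3$ use a theorem of Cohen, Pohoata and Zakharov [4], stated in Appendix B. The trace-zero device in Appendix D is recalled from Pohoata's planar construction [19], and we prove the version that we need.

## 3 Determining the size of a universal score

### 3.1 Problem statement and notation

An individual has features $X$, a group $A\in\{1,\dots,k\}$ and an outcome $Y\in\{0,1\}$. The features need not determine $A$. A decision rule $d(x)\in[0,1]$ gives the probability of a positive decision. A *model class* $\mathcal H$ is any nonempty set of measurable rules with values in $\{0,1\}$.

Let $(u_{ij})$ and $(v_{ij})$ be the utilities of the DM and of the decision subject for decision $i$ and outcome $j$. Up to terms that do not depend on $d$,
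$$E[U]=E[d(X)(u_{1Y}-u_{0Y})],\qquad E[V\mid a]=\frac{E[d(X)\,1_{A=a}\,(v_{1Y}-v_{0Y})]}{P[A=a]}.$$
A similar formula holds for $E[V\mid Y=j,a]$. We collect the factors that multiply $d(X)$ in a *stake vector* $Z\in\mathbb R^m$, scaled so that its Euclidean norm is at most $1$. The *outcome* of a rule is
$$o(d)=E[d(X)Z].$$

With $m=k+1$, the outcome determines the DM utility and every fairness score built from these group utilities, whether egalitarian, prioritarian, maximin or sufficientarian. Alternatively, $Z$ may be the indicator vector of $(A,Y)$, with $m=2k$. Then $o(d)$ determines all group confusion matrices. This covers all utility matrices, metrics conditioned on the decision, and several fairness scores at once.

Our upper bounds hold for any joint law of $(X,Z)$ with $\|Z\|\le1$. Throughout, $m\ge2$ and $0<\varepsilon<1/2$.

### 3.2 Scores and post-processing

A finite partition $\mathcal P$ of the feature space defines the calibrated *score*
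$$s(x)=E[Z\mid X\in\text{the cell of }x].$$
The score is *built from $N$ models* if the cell of $x$ is determined by $h_1(x),\dots,h_N(x)$ for some $h_i\in\mathcal H$. A *post-processing* is a rule that depends on $x$ only through $s(x)$.

The outcomes of all post-processings form a polytope with support function
$$F_{\mathcal P}(\theta)=E\,\langle\theta,s(X)\rangle_+ .$$
Each vertex is attained by a threshold rule $1[\langle\theta,s(x)\rangle>0]$. By Carathéodory's theorem, every point is attained by mixing at most $m+1$ such rules. As in [20], the polytope depends only on the distribution of the score.

**Definition 3.1.** A score is *$\varepsilon$-universal* for $\mathcal H$ if every $h\in\mathcal H$ has a post-processing $d$ with $\|o(d)-o(h)\|\le\varepsilon$. We write $N_m(\varepsilon)$ for the smallest number of models that suffices for all populations and all classes.

By convexity, a universal score also matches all mixtures of models. Hence it reaches every Pareto frontier of $\mathcal H$ up to $O(\varepsilon)$, for all fairness scores that are Lipschitz functions of the outcome. The fairness scores need not be convex.

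Put $F_{\mathcal H}(\theta)=\sup_{h\in\mathcal H}\langle\theta,o(h)\rangle$. By convex separation, $\varepsilon$-universality is equivalent to
$$F_{\mathcal P}(\theta)\ge F_{\mathcal H}(\theta)-\varepsilon\quad\text{for all unit vectors }\theta. \tag{1}$$

### 3.3 The number of models

**Theorem 3.2.** *There is an absolute constant $C$ such that*
$$N_m(\varepsilon)\le C\,m^3\,\varepsilon^{-1}\log^2(m/\varepsilon),\qquad N_2(\varepsilon)\le C\,\varepsilon^{-1/2}\log^2(1/\varepsilon).$$
*For every $m\ge3$ and $\kappa>0$,*
$$N_m(\varepsilon)\le C_{m,\kappa}\,\varepsilon^{-\frac{2m-3}{2m-1}-\kappa}.$$
*For fixed $m$, each bound is achieved by a score computed by a branching program of size $\mathrm{poly}(1/\varepsilon)$ that queries the models.*

**Theorem 3.3.** *For every $m\ge2$ and $\kappa>0$, and all sufficiently small $\varepsilon$,*
$$N_m(\varepsilon)\ge\varepsilon^{-\frac m{m+2}+\kappa}.$$
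*This holds already for $m-1$ groups, with accuracy as DM utility and selection rates as group utilities. Moreover, for all $m\ge3$ and all $\varepsilon$,*
$$N_m(\varepsilon)\ge\min\{2^{m-2},\lfloor 1/(41\varepsilon)\rfloor\}.$$

In particular,
$$N_3(\varepsilon)=\varepsilon^{-3/5+o(1)}.$$

Theorem 3.3 is proved in Section 4. The proof of Theorem 3.2 is in Appendices A–C, and we describe its three ingredients here.

The first ingredient describes what is gained by refining a score. For $b,c$ in the unit ball, define the *wedge*
$$W_{b,c}(\theta)=\langle\theta,b\rangle_++\langle\theta,c\rangle_+-\langle\theta,b+c\rangle_+ .$$
It equals $\min(|\langle\theta,b\rangle|,|\langle\theta,c\rangle|)$ if the two inner products have opposite signs, and $0$ otherwise. It is $1$-Lipschitz in $\theta$. A *wedge sum* is a finite sum $\sum_r\mu_rW_{b_r,c_r}$ with $\mu_r\ge0$ and $\sum_r\mu_r\le m$.

**Lemma 3.4.** *If $\mathcal P^+$ refines $\mathcal P$, then $F_{\mathcal P^+}-F_{\mathcal P}$ is a wedge sum.*

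Suppose that we improve a score for a few sampled trade-offs $\theta$. We would like many other trade-offs to improve as well. The obstruction is that each wedge might serve only its own trade-off.

Call wedges $W_1,\dots,W_M$ and unit vectors $\theta_1,\dots,\theta_M$ an *$\eta$-isolated family* if
$$W_j(\theta_j)>\eta\ \text{ for all }j,\qquad W_j(\theta_i)\le\eta/4\ \text{ for all }i\ne j.$$
Let $M_m(\eta)$ be the largest size of such a family. Note that $M_m(1)=0$. The second ingredient shows that isolated families are the only obstruction. Put $c_0=2^{-10}$.

**Lemma 3.5.** *Let $\Lambda$ be a finite nonempty set of unit vectors, and let $\lambda,\eta\in(0,1]$. Put*
$$T=(3\cdot2^{10}m/\lambda)^{2m}(|\Lambda|+1),\qquad K=\lceil32\ln T\rceil .$$
*Let $N$ be an integer with $N\ge24Km\eta/\lambda$ and $N>8KM_m(\eta)$. Then there is a list $S$ of $N$ elements of $\Lambda$ with the following property. Every wedge sum that is at least $\lambda$ on $S$ is at least $c_0\lambda$ on at least $c_0|\Lambda|$ elements of $\Lambda$. A list of $N$ independent uniform draws has this property with probability at least $1-e^{-N/16}$.*

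The third ingredient bounds isolated families.

**Lemma 3.6.** *We have $M_2(\eta)\le C/\eta$. For $m\ge3$ and $\kappa>0$, we have $M_m(\eta)\le C_{m,\kappa}\,\eta^{-(m-3/2)-\kappa}$.*

For $m=3$, the two requirements on $N$ are roughly $\eta/\varepsilon$ and $\eta^{-3/2}$. They balance at $\eta=\varepsilon^{2/5}$, which gives $\varepsilon^{-3/5}$.

### 3.4 Construction of the score

Fix an $\varepsilon/4$-net $\Theta$ of the unit sphere with $|\Theta|\le(12/\varepsilon)^m$. For each $\theta\in\Theta$, choose $h_\theta\in\mathcal H$ with $\langle\theta,o(h_\theta)\rangle\ge F_{\mathcal H}(\theta)-\varepsilon/4$. The *gap* of $\theta$ under a partition $\mathcal P$ is
$$\langle\theta,o(h_\theta)\rangle-F_{\mathcal P}(\theta).$$
To *merge at resolution $\zeta$* means to unite cells whose scores lie in the same cube of a fixed grid with cubes of diameter $\zeta$. Put $R=\lceil12c_0^{-2}\ln(4|\Theta|)\rceil$.

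Start with the trivial partition. Run one *stage* for each $\lambda=\frac12(\frac34)^i>\varepsilon/8$, in the order $i=0,1,\dots$. A stage begins with the set $\Lambda$ of all $\theta\in\Theta$ whose gap exceeds $\lambda$. It repeats the following *round* until $\Lambda$ is empty.

1. **Select.** Take a list $S$ from Lemma 3.5, applied to $\Lambda$ with $\lambda/2$ in place of $\lambda$. The parameter $\eta$ is chosen in Appendix C.
2. **Fit.** Set $\mathcal P^+=\mathcal P$. While some $\theta\in S$ has gap above $\lambda/2$ under $\mathcal P^+$, split all cells of $\mathcal P^+$ by $h_\theta$ and then merge at resolution $\lambda/4$ within each cell of $\mathcal P$.
3. **Compress.** Merge $\mathcal P^+$ at resolution $\lambda/(2R)$ to obtain the new $\mathcal P$. Delete from $\Lambda$ all $\theta$ whose gap is now at most $\lambda$.

The construction has two further consequences, both proved in Appendix C. First, it can be run on data.

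**Corollary 3.7.** *Fix $m$. Let $\mathcal H$ have VC dimension $v$ and an oracle for cost-sensitive empirical risk minimization. Using $O((v+\log(1/\delta))/\varepsilon^2)+\mathrm{poly}(1/\varepsilon)$ samples of $(X,Z)$ and polynomial time with the oracle, one can find, with probability $1-\delta$, a partition whose score is $\varepsilon$-universal. Its number of models satisfies the bounds of Theorem 3.2.*

Second, the $\tilde O(1/\varepsilon)$ bound does not require binary decisions. A *decision problem* $\tau$ consists of a finite action set, a class of models mapping features to actions, and vectors $u_\tau(y)$ of norm at most $1/4$. Action $y$ has utility $\langle u_\tau(y),Z\rangle$.

**Corollary 3.8.** *For any $L\ge2$ decision problems, there is a score built from*
$$O\big(\varepsilon^{-1}\,m\,(m\log(m/\varepsilon)+\log L)\log L\big)$$
*models such that, in each problem, the best response to the score is within $\varepsilon$ of the best model.*

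## 4 A synthetic population that requires many models

We now prove Theorem 3.3. The population is built from the following configuration.

**Lemma 4.1.** *Fix $m\ge2$ and $0<\sigma<m/2$. For all sufficiently small $\eta$ there are $\lfloor\eta^{-\sigma}\rfloor$ pairs $(u_j,y_j)\in[-1,1]^{m-2}\times[-1,1]$ with*
$$\big|\,\|u_i-u_j\|^2+y_j-y_i\,\big|\ge\eta\quad\text{for all }i\ne j.$$

The proof is in Appendix D. Given $M$ such pairs, define vectors in $\mathbb R^m$ by
$$z_j=(1,\ u_j,\ \|u_j\|^2+y_j),\qquad \theta_i=(\|u_i\|^2-y_i,\ -2u_i,\ 1),\qquad e=(0,\dots,0,1).$$
They satisfy
$$\langle\theta_i,z_i\rangle=0,\qquad\langle\theta_i,e\rangle=1,\qquad|\langle\theta_i,z_j\rangle|\ge\eta\quad(i\ne j). \tag{2}$$

**Every model is needed.** Consider a population with $2M$ feature values $(j,\pm)$ such that, for some $\rho>0$,
$$E[Z\,1_{X=(j,\pm)}]=\frac\rho M\,(z_j\pm\eta e). \tag{3}$$
Let $\mathcal H=\{h_1,\dots,h_M\}$, where
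$$h_i(i,+)=1,\qquad h_i(i,-)=0,\qquad h_i(j,\pm)=1[\langle\theta_i,z_j\rangle>0]\quad(j\ne i).$$
By (2), $h_i$ takes an optimal decision for the trade-off $\theta_i$ at every feature value. It earns $\rho\eta/M$ from the pair $(i,\pm)$.

No other model distinguishes $(i,+)$ from $(i,-)$. If a score omits $h_i$, every post-processing $d$ treats these two values equally and earns $0$ from them. Therefore
$$\|o(h_i)-o(d)\|\ \ge\ \frac{\langle\theta_i,\,o(h_i)-o(d)\rangle}{\|\theta_i\|}\ \ge\ \frac{\rho\,\eta}{M\|\theta_i\|}. \tag{4}$$

**Realization by accuracy and selection rates.** Let $k=m-1$ and
$$Z=(2Y-1,\,1_{A=1},\dots,1_{A=k})/\sqrt2 .$$
Replace each $(u_j,y_j)$ by $(tu_j,t^2y_j)$, and $\eta$ by $t^2\eta$, for a small constant $t=t(m)$. Then all $z_j\pm\eta e$ are close to the first basis vector $e_1$, and all $\theta_i$ are close to the last one, $e_m$.

The vectors $z_*=(-k/2,1,\dots,1)$ and $\theta_*=(2,1,\dots,1)$ are orthogonal. Hence there is an invertible matrix $B$ with $Be_1=z_*$ and $B^{-\top}e_m=\theta_*$. Apply $B$ to $e$ and the $z_j$, and apply $B^{-\top}$ to the $\theta_i$. This preserves (2).

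For small $t$, all $\theta_i$ now have positive entries. Each vector $z_j\pm\eta e=(\gamma_0,\dots,\gamma_k)$ satisfies $\gamma_a\in[\frac12,2]$ for $a\ge1$, and $|\gamma_0|\le\frac34\sum_{a\ge1}\gamma_a$. Give the event $\{X=(j,\pm),\,A=a\}$ probability proportional to $\gamma_a$. On this event, let $Y=1$ with probability
$$\tfrac12\Big(1+\gamma_0\Big/\sum_{a\ge1}\gamma_a\Big).$$
Then (3) holds with $\rho\ge1/(4\sqrt2\,k)$.

In this population, $h_i$ maximizes accuracy plus a positively weighted sum of selection rates over all group-blind rules. It is thus Pareto-optimal for a prioritarian fairness score.

**Counting.** With $M=\lfloor\eta^{-\sigma}\rfloor$ for the original $\eta$, the right side of (4) is at least $c_m\eta^{\sigma+1}$ for some $c_m>0$. Choose $\eta$ so that this equals $2\varepsilon$. Then all $M\asymp\varepsilon^{-\sigma/(\sigma+1)}$ models are needed. Letting $\sigma$ approach $m/2$ proves the first claim.

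For the second claim, take $y_j=0$ and points $u_j$ in the unit ball of $\mathbb R^{m-2}$ at mutual distance at least $1/2$. By a volume argument, any $M\le2^{m-2}$ is possible. Then (2) holds with $\eta=1/4$ and $\|\theta_i\|\le\sqrt6$. Let $X$ be uniform and $Z=(z_j\pm\eta e)/2$, so that $\|Z\|\le1$ and $\rho=1/4$. The right side of (4) exceeds $1/(40M)$, which exceeds $\varepsilon$ when $M\le1/(41\varepsilon)$. ∎

## 5 Comparative study: stored models, multiaccuracy and group-aware thresholds

Table 1 compares the exponents. Each entry $\alpha$ stands for $\varepsilon^{-\alpha+o(1)}$ models.

| Setting | $m$ | Stored models | Multiaccuracy | Theorem 3.2 | Lower bound on $N_m$ |
|---|---|---|---|---|---|
| Two groups, one parity gap | $2$ | $1/2$ | $2$ | $1/2$ | $1/2$ |
| Two groups, all principles | $3$ | $1$ | $2$ | $3/5$ | $3/5$ |
| Three groups, all principles | $4$ | $3/2$ | $2$ | $5/7$ | $2/3$ |
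| $k\ge2$ groups, all principles | $k+1$ | $k/2$ | $2$ | $\frac{2k-1}{2k+1}$ | $\frac{k+1}{k+3}$ |

*Table 1. Exponents of the number of models.*

**Multiaccuracy cannot give these bounds.** Let $Y$ be the majority of an odd number $n$ of independent fair bits, and let $\mathcal H$ consist of these bits. A calibrated prediction $\hat p$ that ignores the bit $h$ has $E[h(X)(Y-\hat p(X))]\asymp n^{-1/2}$. So $\varepsilon$-multiaccuracy can require order $\varepsilon^{-2}$ models, far more than universality does.

**Access to the protected attribute.** If the score may read $A$, apply Theorem 3.2 within each group with $Z=(1,Y)/\sqrt2$. The score is then a probability $\hat p(x,a)$, built from $O(k\,\varepsilon^{-1/2}\log^2(1/\varepsilon))$ models in total. Its threshold rules have the form $\hat p>t_a$ or $\hat p<t_a$, which are the two types found in [20]. Their mixtures match all group confusion matrices of every model in $\mathcal H$, up to $O(\varepsilon)$. For two groups, blindness thus raises the exponent from $1/2$ to $3/5$.

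**Other architectures.** The lower bound does not depend on treating the models as black boxes. In Section 4, replace the sign in $(j,\pm)$ by $f_j(\omega)$. Here $\omega\in\{0,1\}^\ell$ is a uniform observed feature and $f_j$ is a balanced sign function. Given the configuration, each $h_i$ is described by $2^\ell+\lceil\log_2M\rceil$ bits.

Let $\varepsilon$ be a tenth of the smallest right side of (4). For an $\varepsilon$-universal score $s$, the rule $1[\langle\theta_i,s(i,\omega)\rangle>0]$ must agree with $h_i$ on at least $95\%$ of the strings $\omega$. So one score serves at most $2^{0.3M2^\ell}$ of the $2^{(1-o(1))M2^\ell}$ choices of $(f_1,\dots,f_M)$, as $\ell\to\infty$. In any description language, some population therefore requires a score of $\Omega(M2^\ell)$ bits, the size of $\Omega(M)$ models.

## 6 Discussion and conclusions

The design "one score, then thresholds" remains valid for restricted model classes and group-blind decisions, and its cost is lower than earlier constructions suggest. The reason is that a model added for one trade-off separates individuals in a way that also helps other trade-offs. This transfer can fail only through isolated wedges, and geometry limits their number.

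The lower bound matters for the search for less discriminatory alternatives [8]. In the worst case, post-processing a score built from a bounded number of models misses alternatives that the model class contains.

Our results have limitations. For fixed $m\ge4$ the exponent remains open. A bound $M_m(\eta)\le\eta^{-m/2-o(1)}$ would show that $m/(m+2)$ is correct, but we have not proved it. We count the models retained in the score, and training examines more. Finally, the constants are large, and we have not evaluated the construction empirically.

## References

References other than [13] and [20] are cited from memory.

1. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML 2018.
2. E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
3. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
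4. A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 2025.
5. S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, A. Huq. Algorithmic decision making and the cost of fairness. KDD 2017.
6. I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.
7. I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, A. Roth. Multicalibrated regression for downstream fairness. AIES 2023.
8. E. Black, J. L. Koepke, P. T. Kim, S. Barocas, M. Hsu. Less discriminatory algorithms. *Georgetown Law Journal*, 2024.
9. P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
10. P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
11. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.
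12. Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
13. X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.
14. L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. ICML 2023.
15. S. Liu, L. N. Vicente. Accuracy and fairness trade-offs in machine learning: A stochastic multi-objective approach. *Computational Management Science*, 2022.
16. Y. Mansour, D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 2002.
17. A. K. Menon, R. C. Williamson. The cost of fairness in binary classification. FAT* 2018.
18. C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS 2000.
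19. C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.
20. M. Wilms, C. Heitz. Fairness vs performance: Characterizing the Pareto frontier of algorithmic decision systems. FAccT 2026. arXiv:2605.10604.
21. B. Woodworth, S. Gunasekar, M. I. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT 2017.

## A Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** Fix a cell of $\mathcal P$ with score $z$. On this cell, the score of $\mathcal P^+$ has a finite distribution with mean $z$. The distributions on the same support with mean $z$ form a polytope, defined by nonnegativity and $m+1$ equations. Its vertices have at most $m+1$ support points, and our distribution is a mixture of these vertices.

Consider one component of the mixture. Let $\mu$ be its mixture weight times the probability of the cell. Let $b_0,\dots,b_m$ be its support points multiplied by their probabilities, padded with zeros, so that $\sum_i\|b_i\|\le1$. Its contribution to $F_{\mathcal P^+}-F_{\mathcal P}$ is
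$$\mu\Big(\sum_i\langle\theta,b_i\rangle_+-\Big\langle\theta,\sum_ib_i\Big\rangle_+\Big)=\mu\sum_{i=1}^mW_{b_0+\dots+b_{i-1},\,b_i}(\theta).$$
The numbers $\mu$ sum to $1$ over all cells and components, so the total weight is $m$. ∎

**Proof of Lemma 3.5.**

*Step 1: choice of $S$.* Put $\zeta=c_0\lambda/m$, and fix a $\zeta$-net of the unit ball with at most $(3/\zeta)^m$ points. A *range* is a set $\{\theta\in\Lambda:W_{b,c}(\theta)>t\}$ with $b,c$ in the net and $t\in\mathbb R$. There are at most $T$ ranges, including the empty one. So there are at most $T^{2N/K}\le e^{N/16}$ unions of at most $2N/K$ ranges.

Draw $S=(\theta_1,\dots,\theta_N)$ independently and uniformly from $\Lambda$. By Hoeffding's inequality, a fixed set of at most $|\Lambda|/4$ elements contains more than $N/2$ entries of $S$ with probability at most $e^{-N/8}$. Thus the following holds with probability at least $1-e^{-N/16}$:

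> $(*)$ Every union of at most $2N/K$ ranges that has at most $|\Lambda|/4$ elements contains at most $N/2$ entries of $S$.

Fix such an $S$. Suppose for contradiction that a wedge sum $g$ is at least $\lambda$ on $S$, but is at least $c_0\lambda$ on fewer than $c_0|\Lambda|$ elements of $\Lambda$.

Round all vectors in $g$ to the net. Each wedge changes by at most $\zeta$ on unit vectors, so the new sum $g'=\sum_r\mu_rW_r$ differs from $g$ by at most $c_0\lambda$. In particular $g'\ge\lambda/2$ on $S$, and $g'\le2c_0\lambda$ on all but a fraction $c_0$ of $\Lambda$.

*Step 2: a random cover.* For each $r$, independently draw a Poisson process of levels $w\in(0,1)$ with intensity $6\mu_r/\lambda$. A drawn pair $(r,w)$ *covers* $\theta$ if $W_r(\theta)>w$. Its *shadow* is the larger range $\{W_r>w/4\}$. We have three estimates.

- The number of pairs that cover $\theta$ is Poisson with mean $6g'(\theta)/\lambda$. So each entry of $S$ is uncovered with probability at most $e^{-3}<1/20$.
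- The expected number of shadows that contain $\theta$ is at most $24g'(\theta)/\lambda$. So the expected fraction of $\Lambda$ lying in some shadow is at most $49c_0<1/16$.
- The expected number of pairs with $w\le\eta$ is at most $6m\eta/\lambda\le N/(4K)$.

Apply Markov's inequality to each estimate. Since $\frac15+\frac14+\frac14<1$, some realization has all of the following properties:

- At most $N/4$ entries of $S$ are uncovered.
- All shadows together contain at most $|\Lambda|/4$ elements.
- At most $N/K$ pairs have $w\le\eta$.

*Step 3: extracting an isolated family.* Remove from $S$ all entries that lie in the shadow of a pair with $w\le\eta$. Then, as long as some shadow contains at least $K$ remaining entries, remove those entries. The second operation uses at most $N/K$ shadows, so at most $2N/K$ are used in total. By $(*)$, at most $N/2$ entries are removed.

At least $N/4$ remaining entries are therefore covered. For each such entry $\theta_j$, choose a covering pair $(r_j,w_j)$. Then $w_j>\eta$, since otherwise $\theta_j$ would have been removed.

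Draw an arrow $j\to i$ between two such entries if $\theta_i$ lies in the shadow of $(r_j,w_j)$. Each shadow contains fewer than $K$ remaining entries, so the underlying graph has average degree at most $2K-2$. By Turán's theorem, it has an independent set of size at least $N/(8K)$.

On this set, the wedges $(\eta/w_j)W_{r_j}$ and the vectors $\theta_j$ form an $\eta$-isolated family. This contradicts $N>8KM_m(\eta)$. ∎

## B Proof of Lemma 3.6

We use the following published result.

**Theorem B.1 (Cohen, Pohoata and Zakharov [4]).** *For every $\kappa>0$ and all sufficiently large $n$, the following holds. If $t_1,\dots,t_n$ are points in a unit square and $\ell_j$ is a line through $t_j$ for each $j$, then $\operatorname{dist}(t_i,\ell_j)\le n^{-2/3+\kappa}$ for some $i\ne j$.*

Wedges are $1$-Lipschitz, so the vectors of an $\eta$-isolated family are $3\eta/4$-separated. This proves the case $m=2$. Now let $m\ge3$ and $\eta<1$.

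*Step 1: reduction to the plane.* At the cost of a factor $C_m$ in the size of the family, we may assume that $\langle\theta_j,\nu\rangle\ge0.9$ for all $j$ and one unit vector $\nu$. Replace $\theta_j$ by $\theta_j/\langle\theta_j,\nu\rangle$. The new points lie in a ball of radius $1/2$ in an affine space of dimension $m-1$. By homogeneity, $W_j(\theta_j)>\eta$, and $W_j(\theta_i)\le0.28\eta$ for $i\ne j$.

Partition the values of the last $m-3$ orthonormal coordinates into $C_m\eta^{-(m-3)}$ cells of diameter $\eta/10$, and keep the most populated cell. Move each point by at most $\eta/10$ so that these coordinates agree. Put $\delta=0.9\eta$. We obtain points $t_j$ in a planar disc of radius $1/2$ with
$$W_j(t_j)\ge\delta,\qquad W_j(t_i)\le0.38\eta\le\delta/2\quad(i\ne j).$$

On this plane, the two linear forms that define $W_j$ are $1$-Lipschitz affine functions $b_j$ and $c_j$. Scaling either of them down cannot increase the wedge. After scaling and possibly swapping them, we may assume that $b_j(t_j)=\delta$ and $c_j(t_j)=-\delta$.

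Put $x_j=(b_j+c_j)/2$ and $v_j=(b_j-c_j)/2$. Both are $1$-Lipschitz, and
$$W_j=(|v_j|-|x_j|)_+,\qquad x_j(t_j)=0,\qquad v_j(t_j)=\delta .$$
Let $\ell_j$ be a line through $t_j$ on which $x_j$ vanishes.

*Step 2: points near $\ell_j$ lie in an annulus.* Say that $i\ne j$ is *close to $j$* if $\operatorname{dist}(t_i,\ell_j)\le\delta/16$. In that case $|x_j(t_i)|\le\delta/16$, and hence $|v_j(t_i)|\le9\delta/16$. The projection $t'$ of $t_i$ onto $\ell_j$ then has $|v_j(t')|\le5\delta/8$. Consequently
$$3\delta/8\le|v_j(t')-v_j(t_j)|\le13\delta/8 .$$
Write the absolute slope of $v_j$ along $\ell_j$ as $\delta/r_j$, where $r_j\in[\delta,\infty]$. It follows that
$$3r_j/8\le\|t_i-t_j\|\le2r_j\quad\text{whenever $i$ is close to $j$.} \tag{5}$$

*Step 3: removing close pairs.* If $r_j\ge4$, then (5) shows that no index is close to $j$. These indices form one class. Divide the other indices into $O(\log(2/\eta))$ classes of the form $r_j\in[r,2r)$. Within such a class, close pairs have distance in $[3r/8,4r]$.

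Tile the plane by squares of side $r/4$, and color them periodically with $20\times20$ colors. Two points of the same color have distance below $3r/8$ or above $4r$. So no close pair shares both its class and its color.

Some subfamily with no close pairs therefore contains a fraction $\Omega(1/\log(2/\eta))$ of the planar points. By Theorem B.1, it has at most $C_\kappa\eta^{-3/2-\kappa/2}$ members. Multiplying by the losses in Steps 1 and 3 proves the lemma. ∎

## C Proof of Theorem 3.2 and its corollaries

We analyze the construction of Section 3.4.

**The fitting step ends quickly.** After a split by $h_\theta$, this model is constant on every cell, so the gap of $\theta$ is at most $0$. The old and new scores $s,s'$ thus satisfy $E\|s'-s\|>\lambda/2$. Since $s$ is a conditional expectation of $s'$,
$$E\|s'\|^2-E\|s\|^2=E\|s'-s\|^2>\lambda^2/4 .$$
The subsequent merge lowers the second moment by at most $\lambda^2/16$. The second moment lies in $[0,1]$, so there are at most $6/\lambda^2$ splits.

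**Each stage has at most $R$ rounds.** We show by induction that all gaps are at most $2\lambda$ when a stage begins. This is clear for $\lambda=1/2$.

Fitting refines $\mathcal P$, so it raises no gap above its value under $\mathcal P$. Compression moves each score by at most $\lambda/(2R)$, so it raises each gap by at most that amount. All gaps therefore stay below $3\lambda$ during the first $R$ rounds.

Let $\Phi$ be the sum of the gaps over $\Lambda$ at the start of a round. By Lemma 3.4, $F_{\mathcal P^+}-F_{\mathcal P}$ is a wedge sum, and it is at least $\lambda/2$ on $S$. By Lemma 3.5, it is at least $c_0\lambda/2$ on at least $c_0|\Lambda|$ elements of $\Lambda$.

Each gap in $\Lambda$ exceeded $\lambda$ before the round. So the round lowers the sum of the positive parts of these gaps by at least
$$\Big(\frac{c_0^2\lambda}2-\frac\lambda{2R}\Big)|\Lambda|\ \ge\ \frac{c_0^2\lambda|\Lambda|}4\ \ge\ \frac{c_0^2}{12}\,\Phi .$$
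Deleting elements of $\Lambda$ cannot increase this sum. Initially $\Phi\le2\lambda|\Theta|$, so after $R$ rounds $\Phi\le\lambda/2$. Then $\Lambda$ is empty.

Every $\theta\in\Theta$ had gap at most $\lambda$ at some time during the stage. Its final gap is thus at most $3\lambda/2=2\cdot\frac34\lambda$, which completes the induction.

**The score is universal.** After the last stage, all gaps are at most $\varepsilon/4$. So $F_{\mathcal P}\ge F_{\mathcal H}-\varepsilon/2$ on $\Theta$. Both functions are $1$-Lipschitz, which gives (1).

**Counting the models.** We have $R=O(m\log(1/\varepsilon))$ and $K=O(m\log(m/\varepsilon))$. With $\eta=1$, a round uses $O(Km/\lambda)$ models. The sum over the stages is geometric, so the total is $O(RKm/\varepsilon)$. This is the first bound.

If $M_m(\eta)\le C\eta^{-\sigma}$, take $\eta=\lambda^{1/(\sigma+1)}$ instead. For fixed $m$ the total is then $O(RK\varepsilon^{-\sigma/(\sigma+1)})$. Lemma 3.6 gives the other two bounds.

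**Size of the program.** Each split, together with the merges that follow it, is one layer of a branching program. There are $O(R/\varepsilon^2)$ layers. A compressed partition has at most $(C_mR/\varepsilon)^m$ cells, and fitting multiplies this number by at most $(C_m/\varepsilon)^m$. The size is therefore polynomial in $1/\varepsilon$ for fixed $m$. ∎

**Proof of Corollary 3.7.** By the VC theorem, a first sample of size $O((v+\log(1/\delta))/\varepsilon^2)$ estimates all $o(h)$ within $\varepsilon$. On this sample, the oracle finds for each $\theta\in\Theta$ a model $h_\theta$ with $\langle\theta,o(h_\theta)\rangle\ge F_{\mathcal H}(\theta)-2\varepsilon$.

Run the construction for the finite class $\{h_\theta\}$ on the empirical distribution of a second sample. Draw each list $S$ at random, and redo a round if the conclusion of Lemma 3.5 fails for the resulting gain.

There are only $\exp(\mathrm{poly}(1/\varepsilon))$ possible programs, and only that many deterministic rules constant on their cells. By Hoeffding's inequality, the stated sample size estimates the outcomes of all these rules, and of all $h_\theta$, within $\varepsilon$. Hence, for $\theta\in\Theta$,
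$$F_{\mathcal P}(\theta)\ge\langle\theta,o(h_\theta)\rangle-3\varepsilon\ge F_{\mathcal H}(\theta)-5\varepsilon .$$
The score is thus $6\varepsilon$-universal, and it remains to rescale $\varepsilon$. ∎

**Proof of Corollary 3.8.** Replace $\Theta$ by the set of problems, and replace $\langle\theta,z\rangle_+$ by $f_\tau(z)=\max_y\langle u_\tau(y),z\rangle$. Define wedges by
$$W_{b,c}(\tau)=f_\tau(b)+f_\tau(c)-f_\tau(b+c).$$
Each $f_\tau$ is positively homogeneous, subadditive and $\frac14$-Lipschitz. So wedges take values in $[0,1]$, and they change by at most $\zeta$ when $b$ and $c$ move by at most $\zeta$.

These are the only properties used in Lemma 3.4, in Lemma 3.5 with $\eta=1$, and in the analysis of the stages. A split now divides cells according to the action of a model. We have $R=O(\log L)$ and $K=O(m\log(m/\varepsilon)+\log L)$, and the total is again $O(RKm/\varepsilon)$. ∎

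## D Proof of Lemma 4.1

Choose a totally real number field of degree $n\ge2$ with $m/2-1/n>\sigma$. The field $\mathbb Q(\cos(2\pi/q))$ for a large prime $q$ will do. Its $n$ real embeddings map its ring of integers $\mathcal O$ to a lattice in $\mathbb R^n$. The elements of trace zero form a sublattice of rank $n-1$.

For large $Q$, define two subsets of $\mathcal O$.

- $\mathcal U$ consists of the elements whose conjugates all have absolute value at most $Q$.
- $\mathcal V$ consists of the trace-zero elements whose conjugates all have absolute value at most $Q^2$.

Counting lattice points gives $|\mathcal U|=\Omega(Q^n)$ and $|\mathcal V|=\Omega(Q^{2(n-1)})$. So $\mathcal U^{m-2}\times\mathcal V$ has $\Omega(Q^{nm-2})$ elements.

For two distinct elements $(u,y)$ and $(u',y')$ of this set, consider
$$\xi=\sum_{l=1}^{m-2}(u_l-u'_l)^2+y-y'\in\mathcal O .$$
If $u\ne u'$, then $\xi$ has positive trace, because the field is totally real and $y-y'$ has trace zero. If $u=u'$, then $\xi=y-y'\ne0$. In both cases $\xi\neq0$, so the product of its conjugates is a nonzero integer.

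Each conjugate of $\xi$ has absolute value at most $4mQ^2$. In a fixed embedding we therefore have $|\xi|\ge(4mQ^2)^{1-n}$.

Use this embedding, and take the pairs $(u/Q,\,y/Q^2)$. They satisfy the required inequality with $\eta=(4m)^{1-n}Q^{-2n}$, and every small $\eta$ is of this form. Their number is $\Omega(\eta^{-m/2+1/n})$, which exceeds $\eta^{-\sigma}$ for small $\eta$. ∎
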